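# WHEN SYMMETRY REPLACES UNDERSMOOTHING: EFFICIENT SUBSPACE RECOVERY BY MEAN-FIELD NETWORKS IN GAUSSIAN MULTI-INDEX REGRESSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A network whose prediction error decays slowly can still locate the relevant input directions very accurately. We determine how accurately for the long-time limit of mean-field Langevin dynamics (MFLD) on two-layer tanh networks with bounded output weights. The data follow a multi-index model with Gaussian covariates and Gaussian noise of positive variance. When input weights and biases are unbounded, the leading eigenspace of the gradient outer product of the slightly smoothed predictor is asymptotically normal and attains the Cramér–Rao bound of an oracle that knows the link. In fixed dimension, this holds for every link that the model can approximate and whose Fisher information is finite and nonsingular, at every vanishing temperature $\lambda\gg N^{-1/2}$. For links of finite quadratic representation cost, no smoothing is needed, and $\lambda$ may be as small as $N^{-(d+5)/(2d+5)}$. Under fixed parameter bounds and vanishing $\lambda\gg N^{-1/2}$, a small constant approximation error preserves the parametric rate. However, any approximation error on the set where the link varies rules out efficiency for all uniformly Lipschitz equivariant read-outs. The proofs rest on a variance inequality in which sensitivity to the labels also controls the randomness of the design.

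## 1 INTRODUCTION

Guarantees for learned features are often deduced from guarantees for prediction. One bounds the excess risk and uses an eigengap to convert it into a bound on the learned directions. The directions then inherit every weakness of the predictor, including its regularization bias and approximation error. Semiparametric statistics removes such biases by undersmoothing, or by solving an estimating equation designed for the parameter. Neither step is part of ordinary training. How accurate are the directions that a network finds without them?

MFLD makes this question precise, because its long-time limit minimizes an entropy-regularized empirical risk (Mei et al., 2018; Nitanda et al., 2022; Chizat, 2022). Anonymous (2026) studied this limit in Gaussian multi-index regression. They constructed rough links that no fixed compact parameterization can approximate, and showed that a noncompact one learns them. They also recovered the $m$-dimensional index subspace from smoothed gradients, with squared error bounded by their prediction rate $N^{-2s/(2s+m)}$. Their Table 1 suggests that more is true: the subspace error falls roughly as $1/N$ even after the prediction error stalls.

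We identify the limiting distribution of the learned subspace and show that it is optimal. All results assume Gaussian covariates, Gaussian noise of positive variance, a bounded link, and tanh neurons with bounded output weights.

- **Noncompact MFLD attains the Cramér–Rao bound.** Suppose the model can approximate the link and the Fisher information is finite and nonsingular. In fixed dimension, the slightly smoothed gradient outer product is efficient whenever $N^{-1/2}\ll\lambda\to0$. Training uses neither the link nor $m$, and there is no debiasing or sample splitting. With suitable temperatures, the result extends to dimensions with $d^3\log^2d=o(N)$.
- **Efficiency needs no special tuning and little training time.** On the rough family of Anonymous (2026), and at their temperature, the plain gradient outer product on the training inputs is efficient. In fixed dimension and at a much higher temperature, the smoothed version is efficient for a network of width $N\log N$ after polylogarithmic continuous training time.
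- **Fixed parameter bounds can preserve the rate but lose the constant.** For any rotation-invariant reference measure and $\lambda\ge\sqrt{d/N}$, a sufficiently small constant regularized approximation error gives squared subspace error $O(md/N)$. For a compact model with $N^{-1/2}\ll\lambda\to0$, and a link with finite nonsingular information and almost everywhere nonzero gradient, an efficient stable read-out exists if and only if the target is exactly represented.

**Organization.** Sec. 2 defines the model and the benchmark. Sec. 3 gives the variance inequality, Sec. 4 the parametric rate, and Sec. 5 the efficiency theorem and its converse. Sec. 6 covers earlier work and limitations. Complete proofs are in the appendices.

## 2 PROBLEM SETUP

**Regression model.** Let $\gamma_d$ be the standard Gaussian measure on $\mathbb R^d$. The data are $N$ independent copies of

$$X\sim\gamma_d,\qquad Y=f^\star(X)+\xi,\qquad f^\star(x)=h(E^\top x).$$

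Here $\xi\sim\mathcal N(0,\sigma^2)$ is independent of $X$, $\sigma>0$, and $\|h\|_\infty\le M$. The matrix $E\in\mathbb R^{d\times m}$ has orthonormal columns, with $1\le m<d$. We estimate $\Pi_\star=EE^\top$, and $E_\perp$ denotes an orthonormal completion of $E$.

We write $P$ and $P_N$ for population and sample means, $\|\cdot\|$ for the $L^2(\gamma_d)$ norm, $\|\cdot\|_N$ for its empirical version, and $|\cdot|$ for the Euclidean norm. If $f_n$ is the degree-$n$ Hermite component of $f$, then $\|f\|_{H^s}^2=\sum_n(1+n)^s\|f_n\|^2$.

**Networks and estimator.** For $\theta=(a,v)$ with $|a|\le A$ and $v=(w,b)\in\mathbb R^{d+1}$, put $\psi_v(x)=\tanh(w^\top x+b)$, $\varphi_\theta=a\psi_v$ and $f_\nu=\int\varphi_\theta\,d\nu$. Given a reference probability measure $\nu_0$ and a temperature $\lambda>0$, define

$$\hat\nu=\arg\min_\nu\big\{P_N(Y-f_\nu)^2+\lambda\,\mathrm{KL}(\nu\|\nu_0)\big\},\qquad \hat f=f_{\hat\nu},\qquad \hat e=\hat f-f^\star .\tag{1}$$

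The regularized approximation error is $\mathfrak a_\lambda=\inf_\nu\{\|f_\nu-f^\star\|^2+\lambda\,\mathrm{KL}(\nu\|\nu_0)\}$.

We call $\nu_0$ *invariant* if it is unchanged by $w\mapsto Ow$ for all orthogonal $O$. The two main examples are:

- the *noncompact* model, $\nu_0=\mathrm{Unif}[-A,A]\otimes\mathcal N(0,\tau_w^2I_d)\otimes\mathcal N(0,\tau_b^2)$;
- a *compact* model, where $\nu_0$ is uniform on $\{|a|\le A,\ |w|\le R_c,\ |b|\le B_c\}$. Its predictors form a compact convex set $\mathcal F_c\subset L^2(\gamma_d)$.

In these models, $\hat\nu$ is the long-time limit of reflected MFLD (Anonymous, 2026, Props. E.1–E.2).

The link $h$ is *approximable* if it is an $L^2(\gamma_m)$ limit of networks $f_\mu$ on $\mathbb R^m$. This is necessary for consistency, since conditioning a network on $E^\top X$ only randomizes its biases. For $m=1$ it holds whenever $|h(\infty)+h(-\infty)|+\mathrm{TV}(h)\le2A$. The link has *finite quadratic cost* if $h=f_\mu$ with $\int|v|^2d\mu<\infty$. The rough family $\mathcal G$ of Anonymous (2026) has uniformly bounded quadratic cost, by their Prop. C.7 and Eq. (18).

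**Reading out the subspace.** Let $T_tf=\sum_ne^{-nt}f_n$ be the Ornstein–Uhlenbeck semigroup, and set

$$G_t(f)=\int\nabla T_tf\,(\nabla T_tf)^\top d\gamma_d .$$

Let $\hat\Pi_t$ project onto the top $m$ eigenvectors of $G_t(\hat f)$, with $\hat\Pi_t=0$ if eigenvalues $m$ and $m+1$ tie. Anonymous (2026) uses $t=1$. The case $t=0$ is the usual average gradient outer product (Samarov, 1993; Radhakrishnan et al., 2024).

**The benchmark.** Call $h$ *regular* if $h\in H^1(\gamma_m)$ and $\mathcal I=\int\nabla h\nabla h^\top d\gamma_m$ is nonsingular. Define

$$W_N=\frac1N\sum_{i=1}^N\xi_i\,(I-\Pi_\star)X_i\,\nabla h(E^\top X_i)^\top\mathcal I^{-1}E^\top .$$

An estimator $\hat\Pi$ is *efficient* if

$$\|\hat\Pi-\Pi_\star-W_N-W_N^\top\|_F=o_P\big(\sqrt{d/N}\big).\tag{2}$$

The leading term has mean squared norm $2\sigma^2(d-m)\operatorname{tr}(\mathcal I^{-1})/N$. For fixed $d$, (2) implies that $\sqrt N E_\perp^\top\hat\Pi E$ converges in law to a matrix with independent $\mathcal N(0,\sigma^2\mathcal I^{-1})$ rows. This covariance is the inverse Fisher information when $h$ is known, and (2) characterizes the best regular estimators of that parametric model (Appendix C.1).

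## 3 LABEL SENSITIVITY CONTROLS ALL FLUCTUATIONS

At fixed inputs, the fitted values in (1) are a contraction of the labels. Gaussian concentration then controls the effect of the noise, but not that of the inputs. The next result controls both.

**Theorem 3.1 (Random-design variance bound).** *Let $\nu_0$ be any reference measure and let $\lambda\ge\sqrt{d/N}$. For every 1-Lipschitz $\Psi:L^2(\gamma_d)\to\mathbb R$,*

$$\operatorname{Var}\Psi(\hat f)\le C/N,$$

*where $C$ depends only on $A$, $M$ and $\sigma$.*

*Proof idea.* The Efron–Stein inequality bounds the variance by the effects of deleting single observations. Deleting observation $i$ is the same as moving its label to the value predicted by the others. That value is bounded, so it lies where the label density is bounded below. A one-dimensional inequality therefore bounds the effect of deletion by the derivative in $Y_i$, and contraction bounds the sum of the squared derivatives. See Appendix A. □

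> **Takeaway: Fluctuations are parametric.** For $\lambda\ge\sqrt{d/N}$, a Lipschitz summary of the network can converge slowly only because of its bias.

## 4 PARAMETRIC RECOVERY WITHOUT CONSISTENT PREDICTION

For the index subspace, symmetry removes the bias.

**Theorem 4.1 (Parametric rate from a constant-accuracy fit).** *Let $\nu_0$ be invariant, and let the $m$-th eigenvalue of $G_1(f^\star)$ be at least $\kappa>0$. If*

$$\lambda\ge\sqrt{d/N}\qquad\text{and}\qquad\mathfrak a_\lambda\le\frac{\kappa^2}{32(A+M)^2},$$

*then $\mathbb E\|\hat\Pi_1-\Pi_\star\|_F^2\le C\,md/N$, where $C$ depends only on $A,M,\sigma,\kappa$.*

*Proof idea.* Reflection across the index subspace preserves the law of $\hat f$ and flips the sign of the off-diagonal block of $G_1(\hat f)$. That block is therefore exactly centered, and each entry has variance $O(1/N)$. Prediction accuracy is needed only to keep the eigengap open. See Appendix B. □

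For fixed $d$ and an approximable link, the second hypothesis holds in a compact model once $R_c,B_c$ are large enough constants and $\lambda$ is below a small enough constant. The subspace is then recovered at the parametric rate even if the prediction error never vanishes.

The temperature of Anonymous (2026) is $N^{-\beta_d}$ with $\beta_d=(d+5)/(2d+5)$, which lies below the range of Thm. 4.1. A finer comparison of empirical and population norms reaches it (Appendix D).

**Corollary 4.2 (The rough family).** *In the setting of Anonymous (2026, Thm. 5.1), with $\sigma>0$ and $\lambda=\min\{1/2,N^{-\beta_d}\}$,*

$$\sup_{h\in\mathcal G,\;E}\mathbb E\|\hat\Pi_1-\Pi_\star\|_F^2\le C/N .$$

> **Takeaway: Subspace error is not tied to prediction error.** Under these hypotheses, bias changes the eigenvalues of the gradient matrix without rotating its leading eigenspace to first order.

## 5 BEYOND RATES: ATTAINING THE CRAMÉR–RAO BOUND

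**Theorem 5.1 (Efficiency of noncompact MFLD).** *Consider the noncompact model. Fix $A,\tau_w,\tau_b,\sigma,m$ and a regular link $h$, and let $\lambda=\lambda_N\to0$.*

*(i) Suppose $h$ is approximable. Let $d=d_N$ and $t=t_N\to0$ satisfy*

$$\lambda\sqrt{N/d}\to\infty,\qquad \lambda^{1/3}+\lambda d\log(d/\lambda)=o(t^2).$$

*Then $\hat\Pi_t$ is efficient.*

*(ii) Suppose $h$ has finite quadratic cost, $d$ is fixed, $\lambda\ge N^{-\beta_d}$ and $t=0$. Then $\hat\Pi_0$ is efficient. It remains efficient if $G_0(\hat f)$ is replaced by $N^{-1}\sum_i\nabla\hat f(X_i)\nabla\hat f(X_i)^\top$.*

*In each case, with probability tending to one, exactly $m$ eigenvalues of the matrix exceed $t+\lambda^{1/2}$.*

For fixed $d$, part (i) allows $t=\lambda^{1/7}$ and any vanishing $\lambda\gg N^{-1/2}$. Its conditions can be met whenever $d^3\log^2d=o(N)$. Beyond approximability, it needs one square-integrable derivative for every $m$ and $d$, which is what finite Fisher information requires. Part (ii) covers every link in $\mathcal G$.

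*Proof idea.* An infinitesimal rotation of the target is a function $s(x)=x_k\partial_jh$. The same function is the derivative of an off-diagonal entry of $G_0$ at $f^\star$. Let $u\in\mathbb R^N$ be the rescaled gradient of $\langle\hat f,s\rangle$ in the labels. Contraction gives $\mathbb E\|u\|_N^2\le\|s\|^2+o(1)$.

Rotating the target rotates the law of the estimator. Differentiating this identity gives $\mathbb E\langle u,s\rangle_N=\|s\|^2+o(1)$, which uses consistency but no rate. Together, these two facts force $u\approx s$, so each label enters with its efficient weight. The variance inequality then shows that the remainder is negligible. See Appendices C and D. □

### 5.1 Inference and finite networks

**Corollary 5.2 (Confidence sets).** *In either case of Thm. 5.1 with $d$ fixed, put $\hat\sigma^2=P_N(Y-\hat f)^2$. Then*

$$\frac N{\hat\sigma^2}\operatorname{tr}\big[(I-\Pi_\star)\hat\Pi_tG_t(\hat f)\hat\Pi_t\big]\ \Rightarrow\ \chi^2_{m(d-m)} .$$

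The temperature may vanish arbitrarily slowly, so it can be chosen where training is fast. For width $n$, let $f^n_\tau=n^{-1}\sum_j\varphi_{\theta^j_\tau}$. The neurons start independently from the noncompact $\nu_0$ and follow

$$d\theta^j_\tau=-\Big\{2P_N\big[(f^n_\tau-Y)\nabla_\theta\varphi_{\theta^j_\tau}\big]+\lambda\nabla U_0(\theta^j_\tau)\Big\}d\tau+\sqrt{2\lambda}\,dB^j_\tau ,\tag{3}$$

with reflection at $a=\pm A$, where $U_0=|w|^2/(2\tau_w^2)+b^2/(2\tau_b^2)$.

**Corollary 5.3 (Finite width and time).** *Fix $d$ and a regular approximable link. Take $\lambda=1/\log\log N$ and $t=\lambda^{1/7}$. There is a constant $C$ such that, for any widths $n\ge N\log N$ and times $\tau\ge(\log N)^C$, the top-$m$ projector of $G_t(f^n_\tau)$ is efficient.*

### 5.2 What fixed parameter bounds cost

Let $\bar f$ be the $L^2(\gamma_d)$ projection of $f^\star$ onto $\mathcal F_c$. A *stable read-out* is a sequence of maps $\Psi_N:\mathcal F_c\to\mathbb R^{d\times d}$ with two properties:

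- $\Psi_N(f\circ O)=O^\top\Psi_N(f)O$ for every orthogonal $O$;
- the maps are Lipschitz, uniformly in $N$, on a fixed $L^2$ neighborhood of $\bar f$ in $\mathcal F_c$.

For fixed $t\ge0$, the top-$m$ projector of $G_t$ is an example whenever eigenvalues $m$ and $m+1$ of $G_t(\bar f)$ differ.

**Theorem 5.4 (Efficiency under fixed bounds).** *Fix $d$, a compact model and a regular link. Let $\lambda\to0$ and $\lambda\sqrt N\to\infty$.*

*(a) If $f^\star\in\mathcal F_c$, then $\hat\Pi_0$ is efficient.*

*(b) If $(\bar f-f^\star)\nabla f^\star\ne0$ on a set of positive measure, then $\Psi_N(\hat f)$ is not efficient for any stable read-out.*

*Proof idea.* An observation whose label equals the fitted value has no influence on the network. The influence function of a stable read-out must therefore vanish on the graph of $\bar f$. Wherever the link varies, the efficient influence function vanishes only on the graph of $f^\star$. See Appendix E. □

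If $\nabla h\neq0$ almost everywhere, the two cases are exhaustive. Members of $\mathcal F_c$ are real-analytic, so (b) also applies to any $C^1$ link that fails to be analytic at a point where its gradient is nonzero. The center of the family $\mathcal G$ is such a link.

> **Takeaway: Approximation decides the constant.** Regularization bias that vanishes, however slowly, has no first-order cost. Approximation error that persists where the link varies prevents stable efficient recovery.

## 6 DISCUSSION AND LIMITATIONS

**Implications for tuning.** Anonymous (2026) takes a polynomially small temperature to obtain a polynomial prediction rate, and their training-time bound is exponential in $1/\lambda$. Subspace recovery does not face this trade-off. On their family, every vanishing temperature above $N^{-\beta_d}$ gives the same first-order estimator.

**Relation to mean-field learning theory.** The closest result is Cor. 5.3 of Anonymous (2026), whose model and smoothed read-out we adopt. Cor. 4.2 replaces its nonparametric rate by $1/N$, and Thm. 5.1 obtains the optimal limit law by reducing the smoothing. Shang et al. (2026) prove parameter recovery and near-parametric prediction rates for spherical MFLD with well-specified links. Mousavi-Hosseini et al. (2025) bound the sample size needed for small excess risk. Our results concern the exact first-order error for unknown nonparametric links, and they do not improve those sample-size thresholds.

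**Relation to dimension reduction.** Root-$N$ recovery is known for dedicated procedures under various conditions (Samarov, 1993; Hristache et al., 2001). These include smoothed gradient outer products with a known covariate density (Yuan et al., 2023). Efficient estimators have been built from the index model or its score (Ichimura, 1993; Ma & Zhu, 2014). The new point is that a general-purpose network, trained without the index model, is already efficient. This resembles the plug-in property of Bickel & Ritov (2003), except that here the predictor may converge arbitrarily slowly.

**Origins of the tools.** Equating deletion with label replacement is the leave-one-out lemma of Craven & Wahba (1979). Fixed-design concentration for convex least squares is studied by Chatterjee (2014) and Bellec & Tsybakov (2017), and Kur et al. (2023) study variance under random design. We have not seen the combination in Lem. A.3 elsewhere. The local projection in Lem. D.1 and the smoothing in Lem. C.3 adapt devices of Anonymous (2026). The particle estimate behind Cor. 5.3 follows Chen et al. (2022) and Nitanda et al. (2025).

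**Limitations.** The proofs need the symmetry of the Gaussian design, and their constants deteriorate exponentially as $\sigma\to0$. Efficiency is the expansion (2) for each fixed link, with no claim of uniformity over links. The compact results do not cover $\lambda=1/N$, and Cor. 5.3 does not discretize time. The theorems concern the predictor rather than individual neurons. They do not use movement of the feature kernel and claim no separation from kernel methods.

## A LABEL DERIVATIVES AND THE VARIANCE BOUND

Constants in this appendix depend only on $A,M,\sigma$. Let $\Gamma$ be the least number in $[1,\infty)$ such that

$$\|u\|^2\le\Gamma\Big(\|u\|_N^2+\frac\lambda2\int c^2d\hat\nu\Big)\quad\text{whenever }u=\int c(\theta)\varphi_\theta\,d\hat\nu,\ \ c\in L^2(\hat\nu).\tag{4}$$

By Cauchy–Schwarz, $\Gamma\le\max\{1,2A^2/\lambda\}$ for every sample.

**Lemma A.1 (Contraction).** *The minimizer in (1) is unique, and the map $(Y_i)_i\mapsto d\hat\nu/d\nu_0\in L^\infty(\nu_0)$ is continuously differentiable. Define $\mathsf U:L^2(\gamma_d)\to\mathbb R^N$ by $(\mathsf Ug)_i=N\langle\partial_{Y_i}\hat f,g\rangle$. Then, for all $\eta\in\mathbb R^N$ and $g\in L^2(\gamma_d)$,*

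$$\Big\|\sum_i\eta_i\,\partial_{Y_i}\hat f\Big\|^2\le\Gamma\|\eta\|_N^2,\qquad\|\mathsf Ug\|_N^2\le\Gamma\|g\|^2 .$$

*Proof.* For $\alpha\in\mathbb R^N$, let $\nu_\alpha=Z_\alpha^{-1}\exp(2\langle\alpha,\varphi_\theta\rangle_N/\lambda)\,\nu_0$, where $Z_\alpha$ normalizes. The map $\alpha\mapsto(\alpha_i+f_{\nu_\alpha}(X_i))_i$ is the gradient of the smooth, strongly convex function $|\alpha|^2/2+(N\lambda/2)\log Z_\alpha$. It is therefore a diffeomorphism of $\mathbb R^N$.

Let $\hat\alpha$ be the preimage of the label vector. Expanding the square shows that the objective at any $\nu$ exceeds that at $\nu_{\hat\alpha}$ by $\|f_\nu-f_{\nu_{\hat\alpha}}\|_N^2+\lambda\mathrm{KL}(\nu\|\nu_{\hat\alpha})$. Thus $\hat\nu=\nu_{\hat\alpha}$, which proves the first sentence.

Write a dot for the derivative in the label direction $\eta$. Then $\dot\alpha_i=\eta_i-\dot f(X_i)$ and $\dot f=\int c\varphi_\theta\,d\hat\nu$, where $c=(2/\lambda)\langle\dot\alpha,\varphi_\theta-\hat f\rangle_N$. Since $\int c\,d\hat\nu=0$, we have $\int c^2d\hat\nu=(2/\lambda)\langle\dot\alpha,\dot f\rangle_N$. Hence

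$$\|\dot f\|_N^2+\frac\lambda2\int c^2d\hat\nu=\langle\eta,\dot f\rangle_N .$$

This gives $\|\dot f\|_N\le\|\eta\|_N$, so the left side is at most $\|\eta\|_N^2$. Now (4) gives the first bound. The second follows from $\langle\mathsf Ug,\eta\rangle_N=\langle\dot f,g\rangle$. □

**Lemma A.2 (Uniform deviations).** *There is a random variable $\Delta\ge0$ with $\mathbb E\Delta^2\le Cd/N$ such that*

$$\|\hat e\|^2\le\mathfrak a_\lambda+2\Delta,\qquad\Gamma\le\max\{1,2\Delta/\lambda\}.$$

*In particular, $\mathbb E\Gamma^2\le1+Cd/(N\lambda^2)$.*

*Proof.* Set

$$\Delta=\sup_{\theta,\theta'}|(P_N-P)\varphi_\theta\varphi_{\theta'}|+2\sup_\theta|(P_N-P)Y\varphi_\theta| .$$

The function $\tanh$ is a probability mixture of shifted sign functions. Both suprema are therefore bounded by their counterparts for signs of affine functions. These signs and their pairwise products form VC classes of dimension $O(d)$. The moment bound follows from van der Vaart & Wellner (1996, Thms. 2.6.7 and 2.14.1), with envelopes $A^2$ and $A|Y|$.

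For every $\nu$, we have $|(P_N-P)(f_\nu^2-2Yf_\nu)|\le\Delta$. Optimality of $\hat\nu$ then gives the bound on $\hat e$. For $u$ as in (4), $(P-P_N)u^2\le\Delta(\int|c|\,d\hat\nu)^2\le\Delta\int c^2d\hat\nu$, which bounds $\Gamma$. □

Let $\hat f^{(i)}$ be the predictor obtained by deleting the $i$-th summand in (1), keeping the factor $1/N$. Put $\zeta_i=\hat f^{(i)}(X_i)-f^\star(X_i)$. Then $|\zeta_i|\le A+M$, and $\zeta_i$ does not depend on $\xi_i$.

**Lemma A.3 (Variance from label derivatives).** *Let $\Psi$ be a real functional and $g\in L^2(\gamma_d)$. Suppose $Z=\Psi(\hat f)-P_N(\xi g)$ is square-integrable and locally Lipschitz in the labels. Then*

$$\operatorname{Var}Z\le C\,\mathbb E\sum_i(\partial_{Y_i}Z)^2+\frac2N\,\mathbb E[\zeta_1^2g(X_1)^2].$$

*Moreover, $\mathbb E\|\hat f^{(1)}-\hat f\|^2\le C\,\mathbb E\Gamma/N$.*

*Proof.* The noise density is bounded below on $[-A-M,A+M+1]$. Hence, for locally absolutely continuous $F$ and $|\zeta|\le A+M$,

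$$F(\zeta)^2\le2\int_\zeta^{\zeta+1}(F^2+F'^2)\le C\,\mathbb E[F(\xi)^2+F'(\xi)^2].\tag{5}$$

Apply this to $F-\mathbb EF(\xi)$ and use the Gaussian Poincaré inequality. This gives

$$\mathbb E\big(F(\xi)-F(\zeta)\big)^2\le C\,\mathbb EF'(\xi)^2.\tag{6}$$

If $\xi_i$ is set to $\zeta_i$, then the minimizer of the reduced objective also makes the $i$-th summand zero. By uniqueness,

$$\hat f\,|_{\xi_i=\zeta_i}=\hat f^{(i)}.\tag{7}$$

Let $Z_i=\Psi(\hat f^{(i)})-N^{-1}\sum_{l\ne i}\xi_lg(X_l)$, which does not involve observation $i$. By (7),

$$Z-Z_i=\big(Z-Z|_{\xi_i=\zeta_i}\big)-\zeta_ig(X_i)/N .$$

Apply (6) to the first term, conditionally on everything except $\xi_i$. The Efron–Stein inequality $\operatorname{Var}Z\le\sum_i\mathbb E(Z-Z_i)^2$ (Boucheron et al., 2013, Thm. 3.1) gives the first claim.

For the second, apply (6) and (7) to each Hermite coefficient of $\hat f$ and sum. Lem. A.1 gives $\|\partial_{Y_1}\hat f\|^2\le\Gamma/N$. □

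**Proof of Thm. 3.1.** By Lem. A.1, $Z=\Psi(\hat f)$ is Lipschitz in the labels, with $\sum_i(\partial_{Y_i}Z)^2\le\Gamma/N$ almost everywhere. Apply Lem. A.3 with $g=0$, and then Lem. A.2. □

## B SYMMETRY AND THE PARAMETRIC RATE

From now on $\nu_0$ is invariant. Uniqueness in (1) gives equivariance: if $\tilde f$ is fitted to $(OX_i,Y_i)_i$, then $\tilde f\circ O$ is the fit to $(X_i,Y_i)_i$. We may thus take $E$ to consist of the first $m$ coordinate vectors. Matrix blocks refer to this splitting, and indices satisfy $j\le m<k$.

The reflection $\mathsf R=2\Pi_\star-I$ preserves the data law. Hence $\hat f\circ\mathsf R$ has the law of $\hat f$, and the same holds for $\hat f^{(1)}$. Call $\Psi$ *odd* if $\Psi(f\circ\mathsf R)=-\Psi(f)$. Integrable odd functionals of $\hat f$ or $\hat f^{(1)}$ have mean zero. The functional $G_t(\cdot)_{kj}$ is odd.

Let $\mathsf Df=\sum_nnf_n$, and let $\partial_j^*=x_j-\partial_j$ be the adjoint of $\partial_j$. Define

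$$\mathcal A=\partial_k^*\partial_j+\partial_j^*\partial_k,\qquad\mathcal L=\partial_k^*\partial_j-\partial_j^*\partial_k=x_k\partial_j-x_j\partial_k .$$

Both operators preserve Hermite degree, and their bilinear forms are bounded by $\|\nabla f\|\|\nabla g\|$. They therefore have norm at most $n$ in degree $n$. Moreover,

$$G_t(f)_{kj}=\tfrac12\langle f,\mathcal AT_{2t}f\rangle,\qquad N\,\partial_{Y_i}G_t(\hat f)_{kj}=(\mathsf U\mathcal AT_{2t}\hat f)_i,\tag{8}$$

$$\|G_t(f)-G_t(g)\|_F\le\|\nabla T_t(f-g)\|\,\big(\|\nabla T_tf\|+\|\nabla T_tg\|\big).\tag{9}$$

Here $\|\nabla T_tf\|^2=\langle f,\mathsf DT_{2t}f\rangle$, and $\|\mathsf DT_{2t}\|_{\rm op}\le1/t$.

For $t=0$ and fixed $d$, we also use

$$\|\psi_v\|_{H^{5/2}}\le C(1+|w|^2).\tag{10}$$

To prove it, note that $w^\top X+b$ has density at most $1/|w|$. Thus $\|\nabla^r\psi_v\|^2\le C|w|^{2r-1}$ for $r=1,2,3$. Integer-order Hermite norms are equivalent to Sobolev norms, and $\|\psi_v\|_{H^{5/2}}^2\le\|\psi_v\|_{H^2}\|\psi_v\|_{H^3}$, which gives (10). In the compact and noncompact models, $\hat f$ is therefore a $C^1$ function of the labels with values in $H^{5/2}$. So (8) also holds at $t=0$.

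**Lemma B.1 (Eigenspace perturbation).** *Let $G$ be symmetric, $\mathcal J\succeq\kappa I_m$, and $\|G-\operatorname{diag}(\mathcal J,0)\|_{\rm op}\le\epsilon\le\kappa/4$. The top-$m$ projector $\Pi$ of $G$ satisfies $\|\Pi-\Pi_\star\|_F\le3\|G_{21}\|_F/\kappa$ and*

$$\left\|\Pi-\Pi_\star-\begin{pmatrix}0&\mathcal J^{-1}G_{21}^\top\\ G_{21}\mathcal J^{-1}&0\end{pmatrix}\right\|_F\le\frac{C\epsilon}{\kappa^2}\|G_{21}\|_F,$$

*where $C$ is absolute.*

*Proof.* Let the columns of $V=\binom{V_1}{V_2}$ be the top eigenvectors, with eigenvalue matrix $\Lambda\succeq(3\kappa/4)I_m$. From $V_2\Lambda=G_{21}V_1+G_{22}V_2$ we get $\|V_2\|_F\le2\|G_{21}\|_F/\kappa$ and $\|V_2\|_{\rm op}\le2\epsilon/\kappa$. The first claim follows from $\|\Pi-\Pi_\star\|_F^2=2\|V_2\|_F^2$.

Both $\Pi_{22}$ and $I-\Pi_{11}$ have the same nonzero eigenvalues as $V_2^\top V_2$. Their Frobenius norms are thus at most $\|V_2\|_{\rm op}\|V_2\|_F$. Finally, $\Pi G=G\Pi$ gives

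$$\Pi_{21}\mathcal J-G_{21}=\Pi_{21}(\mathcal J-G_{11})-\Pi_{22}G_{21}+G_{21}(\Pi_{11}-I)+G_{22}\Pi_{21}.$$

Each term on the right has Frobenius norm at most $\epsilon\|V_2\|_F$. □

**Proof of Thm. 4.1.** We have $\|\mathcal AT_2\hat f\|\le A$. Oddness, (8), and Lems. A.1 and A.3 give

$$\mathbb E\|G_1(\hat f)_{21}\|_F^2\le C\,m(d-m)\,\mathbb E\Gamma/N,\tag{11}$$

and $\mathbb E\Gamma\le C$ by Lem. A.2. Consider the event $2\Delta\le\kappa^2/(32(A+M)^2)$. On it, (9) gives $\|G_1(\hat f)-G_1(f^\star)\|_{\rm op}\le(A+M)\|\hat e\|\le\kappa/4$, so Lem. B.1 applies. Its complement has probability at most $Cd/N$ by Markov's inequality, and the squared error never exceeds $2m$. □

## C EFFICIENCY

### C.1 Rotations and the information bound

Let $h$ be regular and put $s=x_k\partial_jh$. Since $\partial_kf^\star=0$,

$$\mathcal Af^\star=\mathcal Lf^\star=s.\tag{12}$$

Let $O_\epsilon$ be the rotation of the $(j,k)$ plane for which the unitary group $f\mapsto f\circ O_\epsilon$ has generator $\mathcal L$. The target lies in the domain of this generator, because $\sum_n\|\mathcal Lf^\star_n\|^2=\|\partial_jh\|^2<\infty$. Thus $(f^\star\circ O_\epsilon-f^\star)/\epsilon\to s$ in $L^2$.

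For fixed $d$, consider the known-link model with frames $\exp(E_\perp BE^\top-EB^\top E_\perp^\top)E$, where $B\in\mathbb R^{(d-m)\times m}$. Integrating the generator along each rotation and using strong continuity shows that the regression function is $L^2$-differentiable at $B=0$. The model is therefore differentiable in quadratic mean. Its score is $\sigma^{-2}\xi E_\perp^\top X\nabla h^\top$, and its information operator is $B\mapsto\sigma^{-2}B\mathcal I$. The projector has derivative $B\mapsto E_\perp BE^\top+EB^\top E_\perp^\top$. By van der Vaart (1998, Lem. 8.14), an estimator is best regular exactly when (2) holds.

**Lemma C.1 (Rotation identity).** *For every polynomial $g$,*

$$\mathbb E\langle\mathsf Ug,s\rangle_N=\langle s,g\rangle-\mathbb E\langle\hat e,\mathcal Lg\rangle .$$

*Proof.* Let $\hat f_\epsilon$ be fitted to $(X_i,f^\star(O_\epsilon X_i)+\xi_i)_i$. By equivariance, it has the law of $\hat f\circ O_\epsilon$. Therefore

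$$\mathbb E\langle\hat f_\epsilon,g\rangle=\mathbb E\langle\hat f,g\circ O_{-\epsilon}\rangle .$$

Differentiate at $\epsilon=0$. The right side gives $-\mathbb E\langle\hat f,\mathcal Lg\rangle=\langle s,g\rangle-\mathbb E\langle\hat e,\mathcal Lg\rangle$.

On the left, $\langle\hat f,g\rangle$ is $C^1$ in the labels with a deterministically bounded gradient, and the labels have $L^2$-derivatives $s(X_i)$. Dominated convergence gives $\mathbb E\sum_is(X_i)\,\partial_{Y_i}\langle\hat f,g\rangle=\mathbb E\langle\mathsf Ug,s\rangle_N$. □

### C.2 A criterion

**Proposition C.2 (Efficiency criterion).** *Fix $A,\sigma$ and a regular link. Let $d,\nu_0,\lambda,t$ depend on $N$, with (8) valid. Suppose*

$$t\to0,\qquad\mathbb E\Gamma\to1,\qquad\mathbb E\|\hat e\|^2\to0,\qquad\mathbb E\big[\Gamma\|\mathsf DT_{2t}\hat e\|^2\big]\to0 .$$

*Then $\|G_t(\hat f)-\operatorname{diag}(\mathcal I,0)\|_{\rm op}=o_P(1)$ and*

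$$\mathbb E\big\|G_t(\hat f)_{21}-P_N(\xi\,E_\perp^\top X\,\nabla h^\top)\big\|_F^2=o(d/N).\tag{13}$$

*Consequently, $\hat\Pi_t$ is efficient.*

*Proof.* All bounds below are uniform in $k$ and $d$.

*Step 1: the label weights.* Let $s_{\le n}$ be the Hermite truncation of $s$ at degree $n$. Apply Lem. C.1 to $s_{\le n}$ and Lem. A.1 to $s-s_{\le n}$. This gives

$$\mathbb E\langle\mathsf Us,s\rangle_N\ge\|s_{\le n}\|^2-n\|s\|\,\mathbb E\|\hat e\|-(\mathbb E\Gamma)^{1/2}\|s-s_{\le n}\|\,\|s\| .$$

Let $N\to\infty$ and then $n\to\infty$. The lower limit of the left side is at least $\|s\|^2$. Also $\mathbb E\|\mathsf Us\|_N^2\le\|s\|^2\,\mathbb E\Gamma$ and $\mathbb E\|s\|_N^2=\|s\|^2$. Expanding the square yields

$$\mathbb E\|\mathsf Us-s\|_N^2\to0.\tag{14}$$

*Step 2: the remainder.* Put $Z=G_t(\hat f)_{kj}-P_N(\xi s)$. It is square-integrable for large $N$, since $\|\nabla T_t\hat f\|^2\le2\|\nabla h\|^2+2(A+M)\|\mathsf DT_{2t}\hat e\|$. It is centered by oddness. By (8) and (12),

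$$(N\partial_{Y_i}Z)_i=(\mathsf Us-s)+\mathsf U(T_{2t}s-s)+\mathsf U\mathcal AT_{2t}\hat e .$$

Lems. A.1 and A.3 now give

$$N\,\mathbb EZ^2\le C\Big\{\mathbb E\|\mathsf Us-s\|_N^2+\|T_{2t}s-s\|^2\,\mathbb E\Gamma+\mathbb E\big[\Gamma\|\mathsf DT_{2t}\hat e\|^2\big]\Big\}+2\,\mathbb E[\zeta_1^2s(X_1)^2].$$

The terms in braces vanish by (14) and the hypotheses. For the last term, $\mathbb E\zeta_1^2=\mathbb E\|\hat f^{(1)}-f^\star\|^2\to0$ by Lem. A.3. Since $\zeta_1$ is bounded and $s(X_1)^2$ has a fixed integrable law, that term vanishes too. Summing over $j$ and $k$ proves (13).

*Step 3: the projector.* We have $\|\nabla T_t\hat e\|^2\le\|\hat e\|\|\mathsf DT_{2t}\hat e\|=o_P(1)$, and $T_th\to h$ in $H^1$. So (9) gives the operator-norm claim. By (13), $\|G_t(\hat f)_{21}\|_F=O_P(\sqrt{d/N})$. Lem. B.1 with $\mathcal J=\mathcal I$ yields (2). □

### C.3 Approximation and proof of Thm. 5.1(i)

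**Lemma C.3 (Regularized approximation).** *Consider the noncompact model with $\lambda\le1/2$. If $h$ is approximable, then $\mathfrak a_\lambda\le C\{\lambda^{1/3}+\lambda d\log(d/\lambda)\}$. If $h=f_\mu$, then $\mathfrak a_\lambda\le C\lambda\{\int|v|^2d\mu+d\log(d/\lambda)\}$. The constant depends only on $A,\tau_w,\tau_b$.*

*Proof.* Embed $\mu$ by $w\mapsto Ew$ and put $\epsilon=\sqrt{\lambda/d}$. Replace $(a,v)$ by $((1-\epsilon)a+\epsilon a',\,v+\epsilon v')$, with independent $a'\sim\mathrm{Unif}[-A,A]$ and $v'\sim\gamma_{d+1}$. Since $\tanh$ is 1-Lipschitz, the predictor moves by at most $C\epsilon\sqrt d=C\sqrt\lambda$ in $L^2$. Given $(a,v)$, the new law has relative entropy at most $C\{|v|^2+d\log(1/\epsilon)\}$ with respect to $\nu_0$. Convexity of relative entropy proves the second bound.

For the first, choose $\mu$ with $\|f_\mu-h\|^2\le\lambda$. Shrink each $v$ with $|v|>R:=\lambda^{-1/3}$ radially to norm $R$. This changes the neuron by at most $2Ae^{-2R|S|}$, where $S=(w^\top X+b)/|v|$. The variable $S$ is Gaussian with $\mathbb ES^2=1$, so its density on $[-1/2,1/2]$ is bounded by an absolute constant. The squared $L^2$ change is thus at most $C/R$. Smooth as above, using $\int|v|^2d\mu\le R^2$. □

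**Proof of Thm. 5.1(i).** Lem. A.2 gives $\mathbb E\Gamma^2\to1$. With Lem. C.3 and Cauchy–Schwarz, it also gives

$$\mathbb E[\Gamma\|\hat e\|^2]\le C\big(\mathfrak a_\lambda+\sqrt{d/N}\big)=o(t^2).$$

Since $\|\mathsf DT_{2t}\hat e\|\le\|\hat e\|/t$, Prop. C.2 applies.

The $m$-th eigenvalue of $G_t(\hat f)$ converges to a positive limit. By interlacing, the next one is at most $\|G_t(\hat f)_{22}\|_{\rm op}\le\|\nabla T_t\hat e\|^2=o_P(t)$. This proves the eigenvalue count. □

## D LOW TEMPERATURE AND UNSMOOTHED GRADIENTS

Here $d\ge2$ is fixed, the model is noncompact, and constants may depend on all fixed parameters. Write $M_2=\int(1+|v|^2)\,d\hat\nu$ and $\ell=\log N$.

We use one statistical estimate of Anonymous (2026, Prop. D.9 with Eq. (32)). For $N^{-1}\le\lambda\le1/2$, with probability at least $1-CN^{-8}$,

$$\|\hat e\|^2+\lambda\mathrm{KL}(\hat\nu\|\nu_0)\le C\Big\{\mathfrak a_\lambda+\lambda+\frac{(1+\ell)^{3d/2+2}}N\max\{1,(N\lambda^2)^{-d/5}\}\Big\}.\tag{15}$$

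The entropy variational inequality also gives $M_2\le C\{1+\mathrm{KL}(\hat\nu\|\nu_0)\}$.

### D.1 Comparing population and empirical norms

Put $\beta'=(d+3)/(2d+1)$. Then $\beta_d<\beta'\le1$.

**Lemma D.1 (Lower isometry).** *For large $N$, with probability at least $1-N^{-8}$, every $u=\int\psi_v\,d\alpha$ with $\alpha$ a signed measure and $\int(1+|w|)\,d|\alpha|\le1$ satisfies*

$$(1-1/\ell)\|u\|^2\le\|u\|_N^2+C\ell^{d+8}N^{-\beta'}.$$

*Proof.* Let $R=\lceil2\sqrt\ell\rceil$, and tile $[-R,R]^d$ by $O(\ell^d)$ blocks of side $1/R$. The Gaussian density varies by a bounded factor on each block. Call a block heavy if its probability is at least $\ell^8/N$. Since $|u|\le1$, the complement of the heavy blocks contributes at most $C\ell^{d+8}/N$ to $\|u\|^2$.

*Local approximation.* Fix a heavy block $K$. Let $n=N\gamma_d(K)$, and let $\mu$ be $\gamma_d$ conditioned on $K$. Divide $K$ into $J^d$ equal cells, where $J=\lceil n^{1/(2d+1)}\rceil$. Let $Q$ be the $L^2(\mu)$ projection onto functions that are affine on each cell. Its range has dimension $D=(d+1)J^d\le C\sqrt n$.

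Norm equivalence for affine functions on a cube shows that $Q$ is bounded on $L^\infty$. It also gives an orthonormal basis $(q_r)$ of the range, each element supported on one cell, with $\|q_r\|_\infty\le C\sqrt D$. Put $\rho_v=(\psi_v-Q\psi_v)/(1+|w|)$ on $K$. We claim

$$\|\rho_v\|_\infty\le CJ^{-1},\qquad\|\rho_v\|_{L^2(\mu)}\le CJ^{-3/2}.\tag{16}$$

Rescale $K$ to the unit cube, which only decreases $|w|$. The first bound holds because $Q$ reproduces constants on each cell. For $r=1,2$, integration along the largest coordinate of $w$ gives $\|\nabla^r\psi_v\|_{L^2(\mu)}^2\le C|w|^{2r-1}$. The Poincaré inequality on the cells, used once or twice, gives $\|\psi_v-Q\psi_v\|_{L^2(\mu)}\le CJ^{-r}|w|^{r-1/2}$. The geometric mean of these two estimates is the second bound.

*Concentration.* The class $\{\rho_v\}$ has a uniform $CN^{-3}$-net of size $N^C$. Indeed, $\|\rho_v\|_\infty\le CN^{-3}$ unless $|w|\le N^3$ and $|b|\le N^4$, and $v\mapsto\rho_v$ is $CR$-Lipschitz.

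Put $\mathbb Dg=(P_N-P)(g\mathbf 1_K)/\gamma_d(K)$. For any $N^C$ fixed functions, Bernstein's inequality gives, with probability at least $1-N^{-9}$,

$$|\mathbb Dg|\le C\big(\|g\|_{L^2(\mu)}\sqrt{\ell/n}+\|g\|_\infty\,\ell/n\big).$$

Apply this to products of basis and net elements. Using (16) and $D\ell/n\le C\ell^{-3}$, we obtain for all indices

$$|\mathbb D(q_rq_{r'})|\le C\ell^{-3/2},\qquad|\mathbb D(q_r\rho_v)|\le\frac CJ\sqrt{\frac\ell n},\qquad|\mathbb D(\rho_v\rho_{v'})|\le C\ell\Big(\frac1{J^{5/2}\sqrt n}+\frac1{J^2n}\Big).$$

*Assembly.* On $K$, write $u=q+\rho$ with $q=Qu$. Then $\rho$ is a signed mixture of the $\rho_v$ of total mass at most one. The matrix $(\mathbb D(q_rq_{r'}))$ is block diagonal with blocks of size $d+1$, so $|\mathbb Dq^2|\le C\ell^{-3/2}\|q\|^2_{L^2(\mu)}$. Cauchy–Schwarz gives $|\mathbb D(q\rho)|\le C\|q\|_{L^2(\mu)}J^{-1}\sqrt{D\ell/n}$. The third bound above controls $\mathbb D\rho^2$.

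Both $J^{-2}D/n$ and $J^{-5/2}n^{-1/2}$ are $O(n^{-\beta'})$. Young's inequality therefore yields, for large $N$,

$$|\mathbb Du^2|\le\ell^{-1}\|u\|_{L^2(\mu)}^2+C\ell^2n^{-\beta'}.$$

Multiply by $n/N$, use $n^{1-\beta'}\le N^{1-\beta'}$, and sum over the heavy blocks. □

### D.2 Proofs of Thm. 5.1(ii) and Cor. 4.2

Let $L=\log(e/\lambda)^{3d/2+2}$. For $\lambda\ge N^{-\beta_d}$, the right side of (15) is at most $C\lambda L$. For the approximation term, this is Lem. C.3. For the last term and $\lambda\le N^{-1/2}$, use $N^{-1}(N\lambda^2)^{-d/5}\le\lambda$ and $1+\ell\le2\log(e/\lambda)$. For larger $\lambda$, that term is $O(N^{-1/2})$.

Let $\Omega_N$ be the intersection of the events in (15) and Lem. D.1. On $\Omega_N$, we have $\|\hat e\|^2\le C\lambda L$ and $M_2\le CL$. By (10), $\|\hat e\|_{H^{5/2}}\le CL$. Hölder's inequality on the Hermite coefficients gives

$$\|\mathsf D\hat e\|^2\le C\lambda^{1/5}L^2\to0,\qquad\|\nabla\hat e\|^2\le C\lambda^{3/5}L^2.\tag{17}$$

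For $c$ as in (4), we have $(\int|ac|(1+|w|)\,d\hat\nu)^2\le2A^2M_2\int c^2d\hat\nu$. Since $\ell^{d+8}N^{-\beta'}L=o(\lambda)$, Lem. D.1 gives $\Gamma\le(1-1/\ell)^{-1}$ on $\Omega_N$ for large $N$.

Off $\Omega_N$, comparison with $\nu_0$ in (1) gives $\mathrm{KL}(\hat\nu\|\nu_0)\le P_NY^2/\lambda$. Hence $\|\mathsf D\hat e\|\le CN(1+P_NY^2)$, while $\Gamma\le CN$. Because $\mathbb P(\Omega_N^c)\le CN^{-8}$, Cauchy–Schwarz shows that this event contributes $O(1/N)$ to each expectation in Prop. C.2. That proposition applies, so $\hat\Pi_0$ is efficient. The eigenvalue count follows from interlacing and (17).

*Averaging over the training inputs.* The function $\operatorname{sech}^2$ is a signed mixture of half-line indicators of total mass two. Thus each entry of $\nabla\hat f\nabla\hat f^\top/(4A^2M_2)$ lies in the class $\mathcal K$ of signed mixtures, of mass at most one, of indicators of intersections of two half-spaces.

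The uniform entropy integral of $\mathcal K$ up to $\delta$ is at most $C\delta^c$ for some $c>0$ (van der Vaart & Wellner, 1996, Thm. 2.6.9). By van der Vaart & Wellner (2011, Thm. 2.1),

$$\mathbb E\sup_{g\in\mathcal K,\ \|g\|\le\delta}\sqrt N\,|(P_N-P)g|\le C\delta^c\qquad(N^{-1/4}\le\delta\le1).$$

With $\delta=1$, the empirical and population matrices differ by $O_P(L/\sqrt N)=o_P(\lambda^{1/2})$. For entries of the off-diagonal block, $\partial_k\hat f=\partial_k\hat e$, so (17) allows $\delta=\lambda^{1/4}$. These entries differ by $O_P(L\lambda^{c/4}/\sqrt N)=o_P(N^{-1/2})$. Lem. B.1 completes the proof of Thm. 5.1(ii).

*Cor. 4.2.* The bounds on $\Omega_N$ and on $\mathbb E\Gamma$ are uniform over $\mathcal G$, whose quadratic costs are uniformly bounded. The $m$-th eigenvalue of $G_1(f^\star)$ is bounded below on $\mathcal G$ (Anonymous, 2026, Lem. D.17). For large $N$, Lem. B.1 therefore applies on $\Omega_N$, and (11) gives the result. □

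## E INFERENCE, FINITE NETWORKS, AND FIXED BOUNDS

### E.1 Proof of Cor. 5.2

The definition of $\Delta$ gives $|\hat\sigma^2-\sigma^2|\le\|\hat e\|^2+\Delta+|(P_N-P)Y^2|=o_P(1)$. By Prop. C.2, the trace equals $\operatorname{tr}(\hat\Pi_{21}\mathcal I\hat\Pi_{21}^\top)+o_P(1/N)$, where $\hat\Pi=\hat\Pi_t$. By (2), the entries of $\sqrt N\,\hat\Pi_{21}\mathcal I^{1/2}/\sigma$ converge to independent standard Gaussians. □

### E.2 Proof of Cor. 5.3

Condition on a sample with $P_NY^2\le M^2+\sigma^2+1$, an event of probability tending to one. Put $\bar\varphi_j=\varphi_{\theta^j}-\hat f$ and $z=n^{-1}\sum_j\bar\varphi_j$. By the Gibbs formula in Lem. A.1, (3) is the reflected Langevin diffusion for $\pi\propto e^{-n\|z\|_N^2/\lambda}\hat\nu^{\otimes n}$. For its law $\mu=\mu_\tau$, set

$$\mathcal E=\mathbb E_\mu\|z\|_N^2+\frac\lambda n\mathrm{KL}(\mu\|\hat\nu^{\otimes n}).$$

This equals $(\lambda/n)\mathrm{KL}(\mu\|\pi)$ plus a constant. Hence $\mathcal E'=-(\lambda^2/n)I(\mu\|\pi)$, where $I$ is the relative Fisher information. Initially $\mathcal E\le C$.

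Let $\mu_j$ and $\pi_j$ be the conditional laws of neuron $j$ given the others. Then $\pi_j\propto e^{-V_j/\lambda}\hat\nu$, where

$$V_j=2\langle z-\bar\varphi_j/n,\bar\varphi_j\rangle_N+\|\bar\varphi_j\|_N^2/n .$$

The log-density of $\pi_j$ relative to $\nu_0$ has oscillation at most $C/\lambda$. By Holley & Stroock (1987), $I(\cdot\|\pi_j)\ge\varrho\,\mathrm{KL}(\cdot\|\pi_j)$ with $\varrho\ge c\,e^{-C/\lambda}=c(\log N)^{-C}$.

We have $\int V_j\,d\hat\nu(\theta^j)\le4A^2/n$ and $\sum_jV_j\ge2n\|z\|_N^2-4A^2$. Jensen's inequality and tensorization of entropy give

$$\lambda\sum_j\mathbb E\,\mathrm{KL}(\mu_j\|\pi_j)\ge\sum_j\mathbb E\Big[\lambda\mathrm{KL}(\mu_j\|\hat\nu)+V_j-\frac{4A^2}n\Big]\ge n\mathcal E-8A^2 .$$

Since $I(\mu\|\pi)=\sum_j\mathbb E\,I(\mu_j\|\pi_j)$, it follows that $\mathcal E'\le-\lambda\varrho(\mathcal E-8A^2/n)$. Thus $\mathcal E\le8A^2/n+N^{-2}$ after a polylogarithmic time.

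For each $x$, Hoeffding's inequality under $\hat\nu^{\otimes n}$ and the entropy variational inequality give $\mathbb E_\mu z(x)^2\le C\{1+\mathrm{KL}(\mu\|\hat\nu^{\otimes n})\}/n$. Therefore $\mathbb E_\mu\|z\|^2\le C/(\lambda N\log N)$. By (9),

$$\|G_t(f^n_\tau)-G_t(\hat f)\|_F\le2A\|z\|/t=o_P(N^{-1/2}).$$

The parameters satisfy the conditions of Thm. 5.1(i). Prop. C.2 and Lem. B.1 now give (2). □

### E.3 Proof of Thm. 5.4

Measures of finite relative entropy are weakly dense on the compact domain, so $\mathfrak a_\lambda\to\|\bar f-f^\star\|^2$. The projection inequality and Lem. A.2 give

$$\mathbb E\|\hat f-\bar f\|^2\le\mathbb E\|\hat e\|^2-\|\bar f-f^\star\|^2\to0,\qquad\mathbb E\Gamma^2\to1.$$

**(a)** By (10), $\|\hat e\|_{H^{5/2}}\le C$. Hence $\|\mathsf D\hat e\|^2\le C\|\hat e\|^{2/5}$, and Prop. C.2 applies with $t=0$.

**(b)** Suppose a stable read-out is efficient. Fix $j\le m<k$, and put $\bar e=\bar f-f^\star$ and $g=x_k(\mathcal I^{-1}\nabla h)_j$.

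*Step 1: reduction.* Uniqueness of the projection gives $\bar f\circ\mathsf R=\bar f$. The $(k,j)$ entry of $\Psi_N$ is odd and Lipschitz on a ball of $\mathcal F_c$ around $\bar f$. Extend it to $L^2(\gamma_d)$ with the same Lipschitz constant, and call the odd part of the extension $\Phi_N$. Then $Z=\Phi_N(\hat f)$ satisfies

$$Z=P_N(\xi g)+o_P(N^{-1/2}),\qquad\mathbb EZ=0,\qquad N\,\mathbb EZ^2\le C,\qquad N^2\,\mathbb E(\partial_{Y_1}Z)^2\le C .$$

The last two bounds follow from Lems. A.1 and A.3 and exchangeability.

*Step 2: the influence function.* Define $\phi_N(x,r)=N\,\mathbb E[Z\mid X_1=x,\xi_1=r]$. Let $\mathcal W$ be the Hilbert space with squared norm $\mathbb E[\phi(X,\xi)^2+\partial_r\phi(X,\xi)^2]$. Orthogonality of the single-observation projections gives $\mathbb E\phi_N^2\le N\mathbb EZ^2$, and Jensen's inequality bounds the derivative. So $(\phi_N)$ is bounded in $\mathcal W$.

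For any bounded centered function $\chi$,

$$\mathbb E[\phi_N\chi]=\mathbb E\Big[Z\sum_i\chi(X_i,\xi_i)\Big]\to\mathbb E[\xi g\chi].$$

Indeed, $\sqrt N(Z-P_N(\xi g))$ is bounded in $L^2$ and vanishes in probability, hence in $L^{4/3}$. The normalized sum of the $\chi(X_i,\xi_i)$ is bounded in $L^4$. Both $\phi_N$ and $rg(x)$ are centered, so $\phi_N$ converges weakly in $\mathcal W$ to $rg(x)$.

*Step 3: its value on the graph of $\bar f$.* By (5), the map $\phi\mapsto\phi(\cdot,\bar e(\cdot))$ is bounded from $\mathcal W$ to $L^2(\gamma_d)$. Thus $\phi_N(\cdot,\bar e(\cdot))$ converges weakly to $\bar eg$.

On the other hand, $\Phi_N(\hat f^{(1)})$ is centered and independent of $X_1$. So (7) gives

$$\phi_N(x,\bar e(x))=N\,\mathbb E\Big[\int_{\zeta_1}^{\bar e(x)}\partial_{Y_1}Z\big|_{\xi_1=r}\,dr\ \Big|\ X_1=x\Big].$$

Use Cauchy–Schwarz and the lower bound on the noise density over $[-A-M,A+M]$. The $L^1$ norm of this function is at most

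$$C\big(\mathbb E\|\hat f^{(1)}-\bar f\|\big)^{1/2}\big(N^2\,\mathbb E(\partial_{Y_1}Z)^2\big)^{1/2},$$

which tends to zero by Lem. A.3. Hence $\bar eg=0$ almost everywhere, for every $j$. Since $x_k\ne0$ almost everywhere and $\mathcal I$ is invertible, $\bar e\,\nabla f^\star=0$ almost everywhere. This contradicts the hypothesis. □
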